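\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\ie}{{\it i.e.}}

\begin{document}

\title{A Reflection Proof of Convergence\\ for the Polyak Minorant Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2023 Devanathan and Boyd introduced the Polyak minorant method (PMM) for
constrained convex problems with known optimal value. They proved that it
drives the violation to zero when the functions and their minorants share a
Lipschitz constant. We give a simpler proof, based on the observation that
a PMM step, taken backward, at least doubles the value of a violated
function. The steps shrink to zero, so nothing can be violated at a limit
point. The argument involves no Lipschitz constants or subgradients, and it
shows that the iterates themselves converge to a solution.
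\end{abstract}

\section{Introduction}

\subsection{The problem}\label{s-problem}
Following \cite{DB24}, we study the problem
\begin{equation}\label{e-prob}
\begin{array}{ll}
\mbox{minimize}   & f_0(x) \\
\mbox{subject to} & f_i(x) \leq 0, \quad i=1, \ldots, m\\
& Ax=b.
\end{array}
\end{equation}
All of the functions are convex and real-valued on their domains. The
constraint functions have domain $\reals^n$. The objective has domain
$\Omega\subseteq\reals^n$, and there is a $\rho>0$ with
\begin{equation}\label{e-domain}
\mathcal F_\rho=\{x \mid f_i(x)\leq\rho,~i=1,\ldots,m,~Ax=b\}
\subseteq\Omega .
\end{equation}
The optimal value $f^\star$ is known and attained. Subtracting it from
$f_0$, and from any lower bound on $f_0$, we take $f^\star=0$ from here on.
The \emph{violation} is then
\[
v(x)=\max\{f_0(x),f_1(x),\ldots,f_m(x)\}
\]
for $x\in\Omega$ with $Ax=b$, and $\infty$ for all other $x$.

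\subsection{Pointwise lower bounds and minorants}
By a \emph{pointwise lower bound} (PLB) on $f$ we mean a closed convex
function $\hat f:\reals^n\to\reals\cup\{\infty\}$ with $\hat f\leq f$ on the
domain of $f$. A PLB with $\hat f(z)=f(z)$ is a \emph{minorant} of $f$ at
$z$. (In \cite{DB24}, closedness and convexity are stated for minorants. For
the other PLBs they are implicit in the projection step.)

\subsection{This paper}
The main result of \cite[\S2.1]{DB24} is that the PMM iterates $x^k$ satisfy
$v(x^k)\to0$ and $f_0(x^k)\to f^\star$, under the further assumption that
the functions $f_i$ and their minorants have a common Lipschitz constant.
The proof there, which is already short, starts by showing that the steps
tend to zero. It then uses the slope of the constraint minorants to bound
the infeasibility, finds an iteration after which $x^k$ stays in $\Omega$,
and makes a second slope estimate for the objective.

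We keep the first of these steps and replace the slope estimates with one
application of midpoint convexity. This eliminates the minorants at once, so
there is no need to control them uniformly in $k$. What remains is the fact
that $2a\leq a$ implies $a\leq0$. We do pass to a convergent subsequence,
which \cite{DB24} does not. In return the Lipschitz assumption disappears,
and both limits follow from the stronger statement that $x^k$ converges to a
solution.

\subsection{Prior work}
\paragraph{Polyak steps.}
PMM and its original analysis extend Polyak's subgradient method
\cite{Pol69}. Related level methods that project onto sublevel sets of lower
models appear in \cite{LNN95,Kiw96}. More recently, Deng, Lan, and Lin
\cite{DLL24} gave complexity bounds for PMM and an accelerated version,
using affine minorants of functions that are finite everywhere, and Kunstner
et al.\ \cite{KDPT26} gave rates for the Bregman form of the Polyak step.
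These analyses turn a short step into a small violation through a Lipschitz
or smoothness constant.

\paragraph{Projection methods.}
The outline of our proof is classical: the distance to each solution is
nonincreasing, so it is enough to find one limit point that is a solution.
This use of Fej\'er monotonicity goes back at least to \cite{MS54}, and is
developed in generality by Bauschke and Borwein \cite{BB96}. For subgradient
projections, they identify the limit point using a bound on the
subgradients.

\paragraph{Model-based methods.}
Asi and Duchi \cite{AD19} analyze proximal steps on convex minorants with no
global Lipschitz assumption. They use the fact that a subgradient of a
minorant, at the point of contact, is a subgradient of the function. This
suggests another way to remove the assumption from PMM, which would add the
existence and local boundedness of subgradients to the original proof.

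\paragraph{Reflection.}
Reflecting one point through another is the standard way to show that a
convex function bounded above on a ball is also bounded below there; see,
for example, \cite{RV74}. Our contribution is to apply this device to
consecutive iterates. We are not aware of an earlier analysis of PMM that
does so.

\section{Polyak minorant method}
The method of \cite{DB24} starts from any $x^1\in\reals^n$ and repeats two
steps for $k=1,2,\ldots$.
\begin{enumerate}
\item \emph{Lower bounds.} For $i=0,\ldots,m$, choose a minorant
$\hat f_i^k$ of $f_i$ at $x^k$. When $f_i$ is undefined at $x^k$, which can
happen only for $i=0$, any PLB will do.
\item \emph{Projection.} Let $x^{k+1}$ be the Euclidean projection of $x^k$
onto
\[
\mathcal X^k=\{x\mid \hat f_i^k(x)\leq0,~i=0,\ldots,m,~Ax=b\}.
\]
\end{enumerate}
The set $\mathcal X^k$ is closed and convex, and it contains every optimal
point because the $\hat f_i^k$ are lower bounds. We let the method run
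forever; the limit $v(x^k)\to0$ implies that a stopping test
$v(x^k)\leq\epsilon$, with $\epsilon>0$, is eventually passed.

We will use two textbook facts.

\paragraph{Projection.}
Let $x^\star$ be any optimal point. The triangle $x^k,x^{k+1},x^\star$
cannot have an acute angle at $x^{k+1}$, or moving from $x^{k+1}$ toward
$x^\star$ would give a point of $\mathcal X^k$ closer to $x^k$. Therefore
\begin{equation}\label{e-proj}
\|x^{k+1}-x^\star\|_2^2+\|x^{k+1}-x^k\|_2^2\leq\|x^k-x^\star\|_2^2 .
\end{equation}

\paragraph{Continuity.}
We work in the affine set $\mathcal A=\{x\mid Ax=b\}$, which contains $x^k$
for $k\geq2$, and take neighborhoods and continuity relative to it. A convex
function that is finite on a neighborhood of a point is continuous at that
point \cite[Thm.~10.1]{Roc70}. (Under the assumptions of \cite{DB24},
continuity is given.) So $\mathcal F_\rho$ is a neighborhood of each
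feasible point, and by \eqref{e-domain}, $f_0$ is defined near each feasible
point.

\subsection{Convergence proof}\label{s-convergence}
We prove the following statement.
\emph{Under the assumptions of \S\ref{s-problem}, for any starting point and
any choice of lower bounds in step~1, the iterates $x^k$ converge to an
optimal point of \eqref{e-prob}, $v(x^k)\to0$, and $f_0(x^k)\to f^\star$.}

\medskip
Let $y^k=2x^k-x^{k+1}$ be the point reached by taking the $k$th step
backward. Since $x^k$ is the midpoint of $x^{k+1}$ and $y^k$, and
$\hat f_i^k(x^{k+1})\leq0$, we have
\begin{equation}\label{e-double}
2f_i(x^k)=2\hat f_i^k(x^k)
\leq\hat f_i^k(x^{k+1})+\hat f_i^k(y^k)\leq f_i(y^k)
\end{equation}
whenever $f_i$ is defined at $x^k$ and $y^k$.

By \eqref{e-proj}, $\|x^k-x^\star\|_2$ decreases to a limit, so the iterates
are bounded and the steps tend to zero. Along some subsequence, then, $x^k$
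and $y^k$ converge in $\mathcal A$ to the same point $z$. For every $f_i$
that is defined near $z$, \eqref{e-double} gives $2f_i(z)\leq f_i(z)$, \ie,
$f_i(z)\leq0$. This applies to the constraints, so $z$ is feasible. It
therefore applies to the objective, so $z$ is optimal.

Finally, $\|x^k-z\|_2$ is nonincreasing by \eqref{e-proj} with $x^\star=z$,
so the whole sequence converges to $z$. By continuity, $v(x^k)\to v(z)=0$
and $f_0(x^k)\to f_0(z)=f^\star$. \hfill$\square$

\paragraph{Comments.}
The objective estimate in \cite[(10)]{DB24} bounds $f_0(x^k)-f^\star$ only
from above. That suffices for $v(x^k)\to0$. Infeasible iterates can have
$f_0(x^k)<f^\star$, however, so the limit $f_0(x^k)\to f^\star$ needs a
further argument there. Here it needs none.

Two relaxations are mentioned at the end of \cite[\S2.1]{DB24}, and the
proof above covers both. The first asks only that the minorants be Lipschitz
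on a bounded set; we put no such condition on them. The second lets one
constraint function be defined everywhere, and the other functions only
where that constraint nearly holds. In this case we obtain $f_i(z)\leq0$ for
that constraint first, and all of the other functions are then defined
near $z$.

The proof of the main result is complete. The next two subsections record
other uses of \eqref{e-double}.

\subsection{Convergence with a Lipschitz constant}
When $f_0,\ldots,f_m$ have Lipschitz constant $G>0$ on their domains,
\eqref{e-double} also gives an iteration bound, with no subsequences and
still no Lipschitz condition on the minorants. For $0<\epsilon\leq\rho/2$,
the number of indices $k\geq2$ with $v(x^k)>\epsilon$ is at most
\[
G^2\|x^1-x^\star\|_2^2/\epsilon^2,
\]
the familiar bound for Polyak's subgradient method.

To see this, suppose $k\geq2$ and $\|x^{k+1}-x^k\|_2\leq\epsilon/G$. If
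$f_i$ is defined at $x^k$ and $y^k$, then \eqref{e-double} gives
\[
f_i(x^k)\leq f_i(y^k)-f_i(x^k)\leq\epsilon,
\]
and hence $f_i(y^k)\leq2\epsilon\leq\rho$. Applied to the constraints, this
puts $x^k$ and $y^k$ in $\mathcal F_\rho$. So it applies to the objective as
well, and $v(x^k)\leq\epsilon$. Every index that we are counting thus has a
step longer than $\epsilon/G$, which by \eqref{e-proj} lowers the
nonincreasing quantity $\|x^k-x^\star\|_2^2$ by more than $\epsilon^2/G^2$.

\subsection{Convergence with alternating update}
A variant in \cite{DB24} projects onto
$\{x\in\mathcal A\mid\hat f_i^k(x)\leq0,~i=1,\ldots,m\}$ for odd $k$, and
onto $\{x\mid\hat f_0^k(x)\leq0\}$ for even $k$. The objective steps can
leave $\mathcal A$, so here we assume either that the feasible set lies in
the interior of $\Omega$ in $\reals^n$ or, as in \cite{DB24}, that the
objective minorants have a common Lipschitz constant $G$. Then $x^k$ again
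converges to an optimal point.

Both sets contain every optimal point, so \eqref{e-proj} holds and the steps
tend to zero. Take a subsequence of the odd iterates with limit $z$. The
even iterates that follow them lie in $\mathcal A$ and also tend to $z$, so
$z\in\mathcal A$. The constraint functions are continuous on $\reals^n$ and
satisfy \eqref{e-double} for odd $k$, so $z$ is feasible, and these even
iterates eventually lie in $\Omega$. Taking limits along them gives
$f_0(z)\leq0$, by \eqref{e-double} under the first assumption and by
$f_0(x^k)\leq\hat f_0^k(x^k)-\hat f_0^k(x^{k+1})\leq G\|x^{k+1}-x^k\|_2$
under the second. So $z$ is optimal, and $x^k\to z$ as before. In
particular, $v(x^k)\to0$ and $f_0(x^k)\to f^\star$ along even $k$. (An odd
iterate can lie outside $\mathcal A$, where $v$ is infinite.)

\begin{thebibliography}{KDPT26}

\bibitem[AD19]{AD19}
H.~Asi and J.~Duchi.
\newblock Stochastic (approximate) proximal point methods: Convergence,
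optimality, and adaptivity.
\newblock {\em SIAM Journal on Optimization}, 29(3):2257--2290, 2019.

\bibitem[BB96]{BB96}
H.~Bauschke and J.~Borwein.
\newblock On projection algorithms for solving convex feasibility problems.
\newblock {\em SIAM Review}, 38(3):367--426, 1996.

\bibitem[DB24]{DB24}
N.~Devanathan and S.~Boyd.
\newblock Polyak minorant method for convex optimization.
\newblock {\em Journal of Optimization Theory and Applications}, 2024.
\newblock Section and equation numbers refer to
\url{https://arxiv.org/abs/2310.07922}.

\bibitem[DLL24]{DLL24}
Q.~Deng, G.~Lan, and Z.~Lin.
\newblock Uniformly optimal and parameter-free first-order methods for
convex and function-constrained optimization.
\newblock \url{https://arxiv.org/abs/2412.06319}, 2024.

\bibitem[KDPT26]{KDPT26}
F.~Kunstner, R.~D'Orazio, V.~Portella, and A.~Taylor.
\newblock Mirror {P}olyak and a primal-dual lifting.
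\newblock \url{https://arxiv.org/abs/2608.17252}, 2026.

\bibitem[Kiw96]{Kiw96}
K.~Kiwiel.
\newblock The efficiency of subgradient projection methods for convex
optimization, part {I}: General level methods.
\newblock {\em SIAM Journal on Control and Optimization}, 34(2):660--676,
1996.

\bibitem[LNN95]{LNN95}
C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov.
\newblock New variants of bundle methods.
\newblock {\em Mathematical Programming}, 69(1):111--147, 1995.

\bibitem[MS54]{MS54}
T.~Motzkin and I.~Schoenberg.
\newblock The relaxation method for linear inequalities.
\newblock {\em Canadian Journal of Mathematics}, 6:393--404, 1954.

\bibitem[Pol69]{Pol69}
B.~Polyak.
\newblock Minimization of unsmooth functionals.
\newblock {\em USSR Computational Mathematics and Mathematical Physics},
9(3):14--29, 1969.

\bibitem[Roc70]{Roc70}
R.~Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

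\bibitem[RV74]{RV74}
A.~Roberts and D.~Varberg.
\newblock Another proof that convex functions are locally {L}ipschitz.
\newblock {\em American Mathematical Monthly}, 81(9):1014--1016, 1974.

\end{thebibliography}

\end{document}
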